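# The exact range of selection consistency of divergence-based model evaluation criteria under contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended divergence-based Bayesian criterion (E-DBBC) of Kurata and Hirose was designed to be robust against outliers and consistent in high-dimensional regression. We ask when the model minimizing it over all subsets is the true one, with the outliers actually present. For Gaussian designs with $\log n\ll\log P\ll n$, we determine the limit of the minimum of the criterion. The formula covers smooth losses, convex or not, general error distributions, and sparsity of order up to $n/\log P$. It yields conditions for selection consistency that are necessary and sufficient outside boundary cases. The critical penalty is not in general the familiar sandwich constant, because many unnecessary variables can jointly fit outliers that have almost no influence on any one of them. For the density power divergence, we prove that the two constants coincide under normal errors and that their ratio can be arbitrarily large under contamination. We also obtain the exact contamination rate that the E-DBBC tolerates, and an explicit sparsity level above which it fails however strong the signals are.

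## 1 Introduction

An information criterion selects explanatory variables by weighing the fit of a model against a price for each variable used. When the candidates are numerous, this price must cover the fit that unnecessary variables can achieve by chance. Consider the linear regression model

$$Y_i=x_i^\top\beta_\star+\epsilon_i,\qquad x_i\sim \mathrm N(0,I_P),\qquad \epsilon_i\sim F\qquad(i=1,\dots,n),\tag{1}$$

where all $x_i$ and $\epsilon_i$ are independent, and $\beta_\star$ has support $S$ of size $s$. Kurata and Hirose [15] obtained the E-DBBC by replacing the log-likelihood in the extended BIC [6] with the Basu–Harris–Hjort–Jones (BHHJ), or density power, divergence [3].

Their robustness theorem bounds the effect of contamination on the value of the criterion. Their consistency theorem assumes normal errors and compares the true model with one competitor at a time, among models of size $o(n^{\min\{l/2,(1-l)/2\}})$, where $\log P\asymp n^l$. Neither theorem says which model has the smallest value when the data are contaminated. Answering this question involves two problems.

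The first concerns the penalty. Sufficient conditions for consistency are available for likelihoods [6, 9], for a class of losses containing the Huber and quantile losses [14], and for pseudo-likelihoods [11]. Minimal penalties have been studied mainly for least squares [1, 4]. Fan and Zhou [8] derived the limiting law of the best spurious fit for convex losses and models of size small relative to $n/\log P$. In that range a loss $\rho$ is effectively quadratic, and each unnecessary variable gains about $(K/J)\log P$, where $K=\mathbf E\rho'(\epsilon)^2$ and $J=\mathbf E\rho''(\epsilon)$. The penalty, however, only excludes models much larger than $n/\log P$, and at size $n/\log P$ the quadratic approximation is invalid. Our first aim is therefore **(i) to find the exact region of consistency of an unrestricted search, for a general loss and error distribution.**

The second problem concerns the boundedness of the BHHJ loss. A remote outlier contributes almost nothing to $K$ and $J$, which suggests that it is harmless. Yet a model that manages to fit it gains the full height of the loss. Boundedness also limits what the necessary variables can gain. Our second aim is **(ii) to determine how much contamination, and how many necessary variables, the E-DBBC can accommodate.**

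We attain aim (i) through a limit formula for the minimum of the criterion (Theorems 1 and 2), and aim (ii) by analyzing this formula for the BHHJ loss (Theorems 3 and 4). Sharp thresholds for support recovery are known for procedures that are given $s$, and in some cases the law of the coefficients [13, 18, 19]. The criteria studied here use neither, and the loss need not match $F$.

Several of our tools come from elsewhere. The function in the limit formula is the one governing lossy compression with a mismatched random codebook [7], and the lower bound is an exponential-moment argument in the style of [2]. The upper bound extends the greedy encoder of sparse regression codes [17, 21] beyond squared error by steering it with Föllmer's drift [5, 10]. Stochastic control has been used in a related way to describe what efficient algorithms achieve in dense projection pursuit with $P\asymp n$ [12, 16]. In our setting the construction attains the global minimum.

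Section 2 defines the criteria and the functions that describe them. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their scope. The regularity conditions and all proofs are in the Appendix.

## 2 Divergence-based criteria and their generalization

### 2.1 The E-DBBC as a penalized loss

Put $L=\log P$. For a loss $\rho\ge0$ and a model $A\subset\{1,\dots,P\}$, define

$$\ell(\beta)=\frac1n\sum_{i=1}^n\rho(Y_i-x_i^\top\beta),\qquad C_n(A)=\inf_{\operatorname{supp}\beta\subset A}\ell(\beta)+\theta_n\frac{|A|L}{n},\tag{2}$$

where $\theta_n\to\theta\in(0,\infty)$. We say that the criterion is *consistent* if $S$ is the unique minimizer of $C_n$ with probability tending to one. We say that it *fails* if $S$ is a minimizer with probability tending to zero.

The E-DBBC with parameters $\alpha>0$, $\gamma\in(0,1)$ and a fixed scale $\sigma$ is twice the total BHHJ loss plus $|A|\log n+2(1-\gamma)|A|L$. We evaluate it with the coefficients refitted in each model, as for the extended BIC. Once the responses are divided by $\sigma$, it is an increasing affine function of (2) with

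$$\rho(z)=\rho_\alpha(z)=\frac{1-e^{-\alpha z^2/2}}{\alpha},\qquad \theta=\frac{(1-\gamma)(2\pi\sigma^2)^{\alpha/2}}{1+\alpha}.\tag{3}$$

### 2.2 A smoothed loss and the critical penalty

Let $\epsilon\sim F$ and $W\sim\mathrm N(0,1)$ be independent. Write $\bar\rho=\mathbf E\rho(\epsilon)$ and $\rho_\infty=\sup\rho\in(0,\infty]$. For $v,t\ge0$, define

$$u_\theta(v,z)=-\theta\log\mathbf E\,e^{-\rho(z-\sqrt vW)/\theta},\qquad \Phi_\theta(v,t)=\mathbf E\,u_\theta(v,\epsilon+\sqrt tW),\qquad \Gamma_\theta(t)=\inf_{v\ge0}\Phi_\theta(v,t).$$

Here $t$ will be the squared norm of the omitted coefficients, and $v$ that of the coefficients of the unnecessary variables. The *critical penalty* is

$$\theta_\star=\theta_\star(F)=\inf\{\theta>0:\ \Phi_\theta(v,0)\ge\bar\rho\ \text{ for all }v\ge0\},\qquad\inf\emptyset=\infty.\tag{4}$$

If $\theta_\star<\infty$, differentiation at $v=0$ gives $J>0$ and $\theta_\star\ge K/J$ (Lemma 1).

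For $\rho(z)=z^2/2$ and $m_2=\mathbf E\epsilon^2$, a Gaussian integral gives

$$\Phi_\theta(v,0)=\frac\theta2\log\Big(1+\frac v\theta\Big)+\frac{\theta m_2}{2(\theta+v)}.\tag{5}$$

Thus $\theta_\star=m_2=K/J$ for least squares, whatever the error distribution.

## 3 Selection consistency and robustness in high-dimensional regression

Assumption 1 of Appendix A is in force throughout. In particular, $\log n\ll L\ll n$ and $s=O(n/L)$. Let $t_m$ be the sum of the $m$ smallest values among $\{\beta_{\star,j}^2:j\in S\}$, with $t_0=0$.

### 3.1 The minimum value of the criteria

**Theorem 1.** *As $n\to\infty$,*

$$\min_AC_n(A)=\min_{0\le m\le s}\Big\{\Gamma_\theta(t_m)+\theta\frac{(s-m)L}{n}\Big\}+o_P(1).$$

Omitting the $m$ weakest variables adds normal noise of variance $t_m$ to the errors. The best loss that unnecessary variables can then achieve, with their own penalty included, is $\Gamma_\theta(t_m)$.

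### 3.2 Model selection consistency

An error of order $o_P(1)$ is too large to detect a single wrong variable. Combining Theorem 1 with a local analysis gives the exact region of consistency. Put

$$Q_n=\min_{1\le m\le s}\frac{n\{\Gamma_\theta(t_m)-\bar\rho\}}{\theta mL}.$$

**Theorem 2.**

*(a) If $\theta>\theta_\star$ and $\liminf Q_n>1$, the criterion is consistent. Moreover, there is $c>0$ such that, with probability tending to one,*

$$C_n(A)-C_n(S)\ge c\,|A\triangle S|\,L/n\qquad\text{for all }A.$$

*(b) If $\theta<\theta_\star$, the criterion fails. If also $sL=o(n)$, there is $c>0$ such that every minimizer has at least $cn/L$ unnecessary variables with probability tending to one.*

*(c) If $\theta>\theta_\star$ and $\limsup Q_n<1$, the criterion fails.*

We call the signals *strong* if $nt_1/L\to\infty$. This holds, for example, when the non-zero coefficients are bounded away from zero.

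**Corollary 1.** *Let $sL/n\to\delta$. If the signals are strong, $\theta>\theta_\star$ and $\theta\delta<\rho_\infty-\bar\rho$, the criterion is consistent. If $\theta\delta>\rho_\infty-\bar\rho$, it fails for every choice of the coefficients.*

As an illustration of Theorem 2, suppose that $F$ has density $f\propto e^{-\rho}$, and let $f_v$ be the density of $\epsilon+\sqrt vW$. Up to a constant, $\Phi_1(v,t)=-\int f_t\log f_v$, which is smallest at $v=t$. Hence $\theta_\star\le1$, and $\Gamma_1(t)-\bar\rho$ is the mutual information $I(t)$ between $W$ and $\epsilon+\sqrt tW$. Since $\Gamma_\theta$ is non-decreasing in $\theta$, the criterion is consistent whenever

$$1<\theta<\liminf_n\min_{1\le m\le s}\frac{nI(t_m)}{mL}.$$

As $\theta\downarrow1$, this becomes the mutual information condition of [13, 19], here reached without knowledge of $s$ or of the coefficients.

For comparison, we record that the classical constant reappears when the search is confined to small models.

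**Proposition 1.** *Suppose that $\theta_\star<\infty$, that the signals are strong, and that $C_n$ is minimized only over $|A|\le\bar s$, where $s<\bar s=o(n/L)$. Then the criterion is consistent if $\theta>K/J$ and fails if $\theta<K/J$.*

In this situation, if $K/J<\theta<\theta_\star$, the true model beats every model of size at most $\bar s$ but loses to a model of size of order $n/L$.

### 3.3 The BHHJ divergence under normal errors

Although $\rho_\alpha$ is not convex, no such gap occurs without contamination.

**Theorem 3.** *Let $\rho=\rho_\alpha$ with $\alpha>0$, and let $F=\mathrm N(0,1)$. Then*

$$\theta_\star=\frac KJ=\theta_\alpha:=\Big(\frac{1+\alpha}{1+2\alpha}\Big)^{3/2}.$$

*Consequently, if the signals are strong and $sL/n\to\delta$, the E-DBBC is consistent when*

$$\frac{(1+\alpha)^{5/2}}{(1+2\alpha)^{3/2}}<(1-\gamma)(2\pi\sigma^2)^{\alpha/2}<\frac{\sqrt{1+\alpha}}{\alpha\delta},\tag{6}$$

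*and it fails when either inequality is strictly reversed. If*

$$\delta>\delta_\alpha:=\frac{(1+2\alpha)^{3/2}}{\alpha(1+\alpha)^2},$$

*then criterion (2) fails for every $\theta>0$ and every choice of the coefficients.*

Condition (6) involves $\sigma$, so consistency depends on the unit in which the response is measured. Choosing $\theta$ directly removes this dependence. The ceiling $\delta_\alpha$ remains under every choice of $\theta$, and by Corollary 1 it is due to the boundedness of the loss.

### 3.4 Robustness of the selected model

Now let $\rho=\rho_\alpha$ and $F=(1-r)\mathrm N(0,1)+r\Xi$, where $\Xi$ is an arbitrary outlier distribution. For $\theta>\theta_\alpha$, define

$$\mathcal A(v)=\mathbf E\{u_\theta(v,W)-\rho_\alpha(W)\},\qquad \mathcal B(v)=\sup_z\{\rho_\alpha(z)-u_\theta(v,z)\},\qquad r_\star=\inf_{v>0}\frac{\mathcal A(v)}{\mathcal A(v)+\mathcal B(v)}.$$

Here $\mathcal A$ is the net cost of the unnecessary variables on a clean observation, and $\mathcal B$ is their largest net gain on an outlier.

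**Theorem 4.**

*(a) For every $\theta>\theta_\alpha$, we have $r_\star>0$. Suppose that the signals are strong and $sL/n\to\delta$. If*

$$r<r_\star\qquad\text{and}\qquad\theta\delta<\frac{1-r}{\alpha\sqrt{1+\alpha}},$$

*the criterion is consistent for every $\Xi$. If either inequality is strictly reversed, it fails for some point mass $\Xi$.*

*(b) Fix $r\in(0,1)$ and let $\Xi$ be the point mass at $M$. If $\alpha\to0$ and $\alpha\log M\to\mu\in(0,\infty)$, then*

$$K/J\to1,\qquad\theta_\star\to\max\{1,\ r/\mu\}.$$

Part (a) shows that robustness and consistency can hold on the same data, and it identifies $r_\star$ as the breakdown point with respect to over-selection. By (5), the corresponding rate for least squares is zero.

Part (b) shows that $\theta_\star/(K/J)$ is unbounded at every contamination rate. The influence function of $\rho_\alpha$ decays on the scale $\alpha^{-1/2}$. Nevertheless, for a fixed $\theta>1$, outliers as remote as about $\exp\{r/(\alpha\theta)\}$ still make the criterion fail, and this exponent is sharp.

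## 4 Numerical examples

The numbers in this section are evaluations of the formulas above, not simulation results. The following table concerns normal errors. Its middle row gives the value of $\gamma$ above which the E-DBBC fails when $\sigma=1$.

| $\alpha$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\theta_\alpha$ | 0.878 | 0.761 | 0.650 | 0.544 |
| critical $\gamma$ | 0.119 | 0.244 | 0.385 | 0.566 |
| $\delta_\alpha$ | 10.86 | 4.70 | 2.51 | 1.30 |

For contaminated errors, use $\rho_\alpha(z)\le z^2/2$ and take $v=m_2-\theta$ in (5). This gives

$$\theta<m_2\ \text{ and }\ \frac\theta2\log\frac{e\,m_2}{\theta}<\bar\rho\quad\Longrightarrow\quad\theta<\theta_\star.\tag{7}$$

Take $\alpha=0.01$, $r=0.1$ and outliers at $M=50$. They have almost no influence, since $\rho_\alpha'(50)<2\times10^{-4}$, and $K/J\approx0.985$. However, $m_2=250.9$ and $\bar\rho>10.44$, so (7) gives $\theta_\star>4$.

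Even the worst case of $K/J$ over all outlier distributions is insufficient. Take $\alpha=0.001$ and $r=0.05$. From $(\rho_\alpha')^2\le1/(e\alpha)$ and $\rho_\alpha''\ge-2e^{-3/2}$, we get $K/J<21$ for every $\Xi$. For outliers at $M=\sqrt{4000}$, we have $m_2=200.95$ and $\bar\rho>43.7$, so (7) gives $\theta_\star>30$.

## 5 Discussion

We have determined when a BIC-type criterion with a general loss selects the true model. The required penalty depends on the whole loss through (4), so a calibration based on influence functions can be too small by an arbitrary factor. One can respond by raising the penalty above $\theta_\star$, which lowers the attainable sparsity of a bounded loss, or by restricting the search as in Proposition 1.

Our positive results also apply to any data-driven list of refitted models that contains $S$, such as an adaptive LASSO path of the kind used in [15]. The negative results concern the minimizer over all subsets, and a particular path may avoid the models that beat $S$.

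We have assumed independent Gaussian predictors, errors independent of the design, and a fixed scale. We have not treated the boundary cases, or the generalized criterion of [15] that includes a log-determinant term. Correlated designs and outliers that depend on the predictors remain to be studied.

## Appendix A. On the regularity conditions

**Assumption 1.**

- **(A-1)** Model (1) holds with deterministic $\beta_\star$. Moreover, $\log n=o(L)$, $L=o(n)$ and $1\le s=O(n/L)$. The loss $\rho$ and the distribution $F$ do not depend on $n$.
- **(A-2)** The loss is non-negative and twice differentiable, $\rho''$ is bounded and Lipschitz continuous, and $\rho(z)\to\rho_\infty$ as $|z|\to\infty$.
- **(A-3)** $\bar\rho<\infty$ and $K>0$.

Condition (A-1) contains the regime $L\asymp n^l$, $0<l<1$, of [15]. Condition (A-2) holds for the BHHJ, squared, pseudo-Huber, Student and Tukey biweight losses. For $\rho_\alpha$, condition (A-3) only requires that $F$ is not the point mass at zero. In general $K>0$ implies $\bar\rho<\rho_\infty$, because $\rho'$ vanishes wherever $\rho$ is maximal.

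## Appendix B. Proofs of theorems

We write "w.h.p." for "with probability tending to one". The letters $c,C$ denote positive constants that may change from line to line. Let $X$ be the design matrix, $\|\cdot\|$ the Euclidean norm, $\psi=\rho'$ and $\Lambda=\sup|\rho''|$.

Since $0\le\rho(z+h)\le\rho(z)+\psi(z)h+\Lambda h^2/2$ for all $h$, we have $\psi^2\le2\Lambda\rho$. Thus $K<\infty$ and $\sqrt\rho$ is $\sqrt{\Lambda/2}$-Lipschitz. By Minkowski's inequality,

$$\big|\{\mathbf E\rho(U)\}^{1/2}-\{\mathbf E\rho(U')\}^{1/2}\big|\le\{\tfrac\Lambda2\mathbf E(U-U')^2\}^{1/2}.\tag{8}$$

We also apply (8) to empirical averages.

All nets below have mesh $n^{-4}$. In dimension $O(n/L)$, a ball of fixed radius or the unit sphere has such a net with $e^{o(n)}$ points, because $\log n=o(L)$. Since $L=o(n)$, w.h.p. $\max_{i,j}|x_{ij}|\le\sqrt n$. On this event,

$$\|X\Delta\|_\infty\le n\|\Delta\|\quad\text{for all }\Delta\text{ with at most }n\text{ non-zero entries.}\tag{9}$$

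### B.1 Properties of the smoothed loss

**Lemma 1.**

*(a) We have $\Phi_\theta(v+t',t)\le\Phi_\theta(v,t+t')$ for $t'\ge0$. The function $\Phi_\theta$ extends continuously to $[0,\infty]^2$, with value $\rho_\infty$ when $v+t=\infty$. The function $\Gamma_\theta$ is non-decreasing and continuous on $[0,\infty]$. For $0<v<\infty$ and $t<\infty$, $\Phi_\theta(v,t)$ is concave and strictly increasing in $\theta$.*

*(b) As $(v,t)\to0$,*

$$\Phi_\theta(v,t)=\bar\rho+\tfrac12Jt+\tfrac12(J-K/\theta)v+o(v+t).$$

*(c) We have $\theta>\theta_\star$ if and only if $\Phi_\theta(v,0)-\bar\rho\ge c\min(v,1)$ for some $c>0$ and all $v$. In that case $J>K/\theta$, and*

$$\Phi_\theta(v,t)-\bar\rho\ge c\min(v+t,1),\qquad \Gamma_\theta(t)=\bar\rho+\tfrac12Jt+o(t)\quad(t\to0).$$

*Proof.* (a) Jensen's inequality gives $0\le u_\theta(v,z)\le\rho(z)+\Lambda v/2$. Continuity at finite points follows by dominated convergence. Applying Jensen's inequality to the identity

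$$e^{-u_\theta(v+t',z)/\theta}=\mathbf E\,e^{-u_\theta(v,z+\sqrt{t'}W)/\theta}$$

gives the first assertion, and hence the monotonicity of $\Gamma_\theta$. If $\rho\ge b$ outside $[-z_0,z_0]$, then

$$e^{-u_\theta(v,z)/\theta}\le e^{-b/\theta}+z_0/\sqrt v.\tag{10}$$

Therefore $\rho_\infty\ge\Phi_\theta(v,t)\ge\Phi_\theta(v+t,0)\to\rho_\infty$ as $v+t\to\infty$. Compactness of $[0,\infty]$ gives the continuity of $\Gamma_\theta$.

Finally, $e^{-u_\theta}$ is the power mean of order $1/\theta$ of a non-constant variable, so $u_\theta$ is strictly increasing in $\theta$. It is concave in $\theta$ because $-u_\theta$ is the perspective of a cumulant generating function.

(b) Use $\rho(z+h)-\rho(z)\ge\psi(z)h-\Lambda h^2/2$ and a Gaussian integral. Together with the upper bound in (a), this gives

$$|u_\theta(v,z)-\rho(z)|\le v\{\Lambda+\psi(z)^2/\theta\}\qquad\text{for }v\le\theta/(2\Lambda).\tag{11}$$

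The function $q=e^{-\rho/\theta}$ has bounded continuous derivatives up to order two, since $\psi^2\le2\Lambda\rho$. The heat equation therefore gives

$$\partial_vu_\theta=\tfrac12\partial_z^2u_\theta-\tfrac1{2\theta}(\partial_zu_\theta)^2,\tag{12}$$

with all terms continuous up to $v=0$. By (11), (12) and dominated convergence, $\{\Phi_\theta(v,t)-\Phi_\theta(0,t)\}/v\to(J-K/\theta)/2$ as $(v,t)\to0$. Taylor's formula gives $\Phi_\theta(0,t)=\bar\rho+Jt/2+o(t)$.

(c) Let $\theta>\theta'>\theta_\star$. Then $\Phi_{\theta'}(\cdot,0)\ge\bar\rho$, so (b) gives $J\ge K/\theta'>K/\theta$. The continuous function $\Phi_\theta(\cdot,0)-\bar\rho$ is thus positive on $(0,\infty]$ and has positive slope at zero. This proves the lower bound.

Conversely, suppose that the lower bound holds. By (b) and non-negativity, $\Phi_{\theta/2}(v,0)-\bar\rho\ge-C\min(v,1)$. Concavity in $\theta$ then gives $\Phi_{\theta'}(\cdot,0)\ge\bar\rho$ for some $\theta'<\theta$.

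The bound for $\Phi_\theta(v,t)$ follows from (a). As $t\to0$, it forces $v=O(t)$ whenever $\Phi_\theta(v,t)\le\Phi_\theta(0,t)$. The expansion of $\Gamma_\theta$ now follows from (b). ∎

### B.2 Proof of Theorem 1

For a vector $\beta$, write $\Delta=\beta-\beta_\star$, $v=\|\Delta_{S^c}\|^2$ and $t=\|\Delta_S\|^2$.

**Lemma 2.** *Fix $D,\vartheta>0$. The following hold uniformly over $T\subset S^c$ with $k=|T|\le Dn/L$, and over $\beta$ supported in $S\cup T$.*

*(a) For every fixed $R$, we have $\ell(\beta)+\vartheta kL/n\ge\Phi_\vartheta(v,t)-o_P(1)$ on $\|\Delta\|\le R$.*

*(b) For every $b<\rho_\infty$, there is $R$ such that w.h.p. $\ell(\beta)\ge b$ on $\|\Delta\|>R$.*

*(c) We have $\ell(\beta)+\vartheta kL/n\ge\Gamma_\vartheta(0)-o_P(1)$, without restriction on $\|\Delta\|$.*

*Proof.* (a) Take nets of the balls of radius $R$ for $\Delta_S$ and $\Delta_T$, using the same net in $\mathbb R^k$ for all $T$ of size $k$. Fix a net point and put $e_i=\epsilon_i-x_{i,S}^\top\Delta_S$. Given $(e_i)$, the variables $x_{i,T}^\top\Delta_T$ are independent $\mathrm N(0,v)$. Hence

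$$\mathbf E\exp\Big[\frac1\vartheta\Big\{\sum_iu_\vartheta(v,e_i)-n\ell(\beta)\Big\}\Big]=1.$$

For $\eta>0$, Markov's inequality gives

$$\mathbf P\Big\{\ell(\beta)+\frac{\vartheta kL}n\le\frac1n\sum_iu_\vartheta(v,e_i)-\eta\Big\}\le P^{-k}e^{-\eta n/\vartheta}.$$

There are at most $P^k$ sets $T$ of size $k$. The sum of these probabilities over $k$, $T$ and the net points thus tends to zero.

The variables $u_\vartheta(v,e_i)$ are i.i.d. and non-negative, with mean $\Phi_\vartheta(v,t)$. They are uniformly integrable over $v,t\le R^2$, because

$$u_\vartheta(v,\epsilon+\sqrt tW)\le2\rho(\epsilon)+\Lambda R^2(W^2+1).$$

By truncation and Hoeffding's inequality, their average is below $\Phi_\vartheta(v,t)-\eta$ with probability at most $e^{-cn}$. This event depends only on $(v,\Delta_S)$, which takes $e^{o(n)}$ values, so a union bound applies. We pass from the nets to all $\beta$ by (8), (9) and the uniform continuity of $\Phi_\vartheta$ on $[0,R^2]^2$.

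(b) For a fixed unit vector $a$, the probability that $|x_i^\top a|\le2\tau$ for at least $\eta n$ indices is at most $2^n(2\tau)^{\eta n}$, where $\tau<1/2$. The nets of the unit spheres on all the sets $S\cup T$ have at most $e^{Dn+o(n)}$ points in total. Choose $\tau$ small and use (9). Then w.h.p. every unit vector with such a support satisfies $|x_i^\top a|>\tau$ for all but $\eta n$ indices.

For large $z_0$, w.h.p. $|\epsilon_i|\le z_0$ for all but $\eta n$ indices. Hence $\|\Delta\|>R$ implies

$$\ell(\beta)\ge(1-2\eta)\inf_{|z|\ge R\tau-z_0}\rho(z).$$

Take $\eta$ small and then $R$ large.

(c) Combine (a), (b) and $\Gamma_\vartheta(0)\le\bar\rho<\rho_\infty$. ∎

The next lemma shows that this lower bound is attained.

**Lemma 3.** *Let $e_1,\dots,e_n$ be i.i.d. from a fixed distribution with $\mathbf E\rho(e_1)<\infty$, independent of the columns of $X$ outside $S$. For $v,\eta>0$, w.h.p. there is a vector $b$ supported in $S^c$ such that*

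$$\frac1n\sum_i\rho(e_i-x_i^\top b)+\theta\frac{|\operatorname{supp}b|\,L}{n}\le\mathbf E\,u_\theta(v,e_1)+\eta.$$

*Proof.* **Step 1: a control with the required cost.** Let $B$ be a Brownian motion independent of $e_1$. For $0\le w\le v$, consider

$$dZ_w=-a_w\,dw-dB_w,\qquad a_w=\theta^{-1}\partial_zu_\theta(v-w,Z_w),\qquad Z_0=e_1.$$

The drift is locally Lipschitz in $z$, so a strong solution exists up to a possible explosion. Let $\tau_N$ be the minimum of $v$ and the first time that $|Z|\ge N$. Itô's formula and (12) give

$$\mathbf E\,u_\theta(v-\tau_N,Z_{\tau_N})+\frac\theta2\mathbf E\int_0^{\tau_N}a_w^2\,dw=\mathbf E\,u_\theta(v,e_1).$$

Since $u_\theta\ge0$, the integral stays finite almost surely as $N\to\infty$, which excludes explosion. By Fatou's lemma,

$$\mathbf E\rho(Z_v)+\frac\theta2\mathbf E\int_0^va_w^2\,dw\le\mathbf E\,u_\theta(v,e_1).$$

Approximate $a$ in $L^2(dw\otimes\mathbf P)$ by an adapted step process on a uniform grid, and use (8). We obtain an integer $m$, a step $h=v/m$, and variables $a^{(j)}$ for $0\le j<m$. Each $a^{(j)}$ is a measurable function of $(e_1,B|_{[0,jh]})$, and

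$$\mathbf E\rho\Big(e_1-h\sum_ja^{(j)}-B_v\Big)+\frac{\theta h}2\sum_j\sigma_j^2\le\mathbf E\,u_\theta(v,e_1)+\frac\eta2,\qquad \sigma_j^2=\mathbf E(a^{(j)})^2.\tag{13}$$

**Step 2: realizing the control with columns of $X$.** From the columns outside $S$, form $n$ disjoint blocks of $N=\lfloor(P-s)/n\rfloor$ columns each. Then $\log N\sim L$. Put

$$k_j=\lfloor nh\sigma_j^2/(2L)\rfloor+1,$$

so that $\sum_jk_j\le n$ for large $n$. In $m$ rounds, we construct $b$ together with independent Brownian motions $B_1,\dots,B_n$ that are independent of $(e_i)$.

Suppose that the $B_i$ have been constructed on $[0,jh]$ without looking at the unused blocks. Let $g\in\mathbb R^n$ have entries $g_i=a^{(j)}(e_i,B_i|_{[0,jh]})$. Let $\hat g=g/\|g\|$, or a fixed unit vector if $g=0$. In each of $k_j$ unused blocks, choose the column having the largest inner product with $\hat g$, and give it the coefficient $\sqrt{h/k_j}$.

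Given the past, the chosen columns are independent. Each has the form $M\hat g+\zeta$, where $M$ is the maximum of $N$ standard normal variables and $\zeta\sim\mathrm N(0,I_n-\hat g\hat g^\top)$ is independent of $M$. The contribution of this round to $Xb$ is therefore

$$\sqrt{hk_j}\,\bar M\hat g+\sqrt h\,\bar\zeta,\qquad \bar\zeta\sim\mathrm N(0,I_n-\hat g\hat g^\top),$$

where $\bar M$ is the average of the $k_j$ maxima.

Take an auxiliary independent $\omega\sim\mathrm N(0,1)$. Then $\xi=\bar\zeta+\omega\hat g$ is $\mathrm N(0,I_n)$ and independent of the past. Extend $B_i$ to $[0,(j+1)h]$ using the increment $\sqrt h\,\xi_i$ and an independent Brownian bridge.

Since $M/\sqrt{2L}\to1$ in $L^1$ and $L=o(n)$, we have $\sqrt{hk_j/n}\,\bar M\to h\sigma_j$ in probability. Also $\|g\|/\sqrt n\to\sigma_j$ by the law of large numbers. The contribution of the round thus equals $hg+\sqrt h\,\xi$, up to a vector of norm $o_P(\sqrt n)$.

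After $m$ rounds, $Xb$ differs by $o_P(\sqrt n)$ in norm from the vector with entries $h\sum_ja^{(j)}(e_i,B_i)+B_i(v)$. Moreover, $|\operatorname{supp}b|L/n\to h\sum_j\sigma_j^2/2$. The law of large numbers, (8) and (13) complete the proof. ∎

*Proof of Theorem 1.* Let $V_n$ be the deterministic minimum in the theorem. Then $V_n\le\min\{\rho_\infty,\ \bar\rho+\theta sL/n\}$, so $V_n$ is bounded.

For the lower bound, put $k=|A\setminus S|$ and $m=|S\setminus A|$. If $D$ is large, every model with $k>Dn/L$ has $C_n(A)\ge V_n$. For the other models, replacing $\theta_n$ by $\theta$ costs $o(1)$.

Let $\beta$ be supported in such a model, so that $t\ge t_m$. Given $\eta>0$, Lemma 2(b) provides $R$ such that w.h.p. $\ell(\beta)\ge V_n-\eta$ on $\|\Delta\|>R$. On $\|\Delta\|\le R$, Lemma 2(a) gives

$$\ell(\beta)+\theta|A|L/n\ge\Gamma_\theta(t_m)+\theta(s-m)L/n-o_P(1)\ge V_n-o_P(1).$$

For the upper bound, let $m=m_n$ attain $V_n$. By passing to subsequences, assume that $t_m\to t\in[0,\infty]$. Set the $m$ weakest non-zero coefficients of $\beta_\star$ to zero. The residuals are then $\epsilon_i+\sqrt{t_m}W_i$, where the $W_i$ are standard normal and independent of the errors and of the columns outside $S$.

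If $t=\infty$, the boundedness of $V_n$ forces $\rho_\infty<\infty$, and the loss is at most $\rho_\infty=\lim\Gamma_\theta(t_m)$. If $t<\infty$, apply Lemma 3 to $e_i=\epsilon_i+\sqrt tW_i$, with $v>0$ nearly minimizing $\Phi_\theta(v,t)$. The claim follows from (8) and the continuity of $\Gamma_\theta$. ∎

### B.3 Proofs of Theorem 2, Corollary 1 and Proposition 1

**Lemma 4.** *Suppose that $J>0$. There is a random vector $\hat\beta$ supported in $S$ with the following properties, where $G_j=n^{-1}\sum_i\psi(Y_i-x_i^\top\hat\beta)x_{ij}$.*

*(a) $\|\hat\beta-\beta_\star\|=o_P(1)$, $\|\hat\beta-\beta_\star\|_\infty=o_P(\sqrt{L/n})$ and $\ell(\hat\beta)=\bar\rho+o_P(1)$.*

*(b) $\max_{j\notin S}G_j^2=\{2K+o_P(1)\}L/n$.*

*(c) For every $\eta>0$, there is $d>0$ such that w.h.p.*

$$\Big|\ell(\beta)-\ell(\hat\beta)+\sum_{j\notin S}G_j\beta_j-\frac J2\|\beta-\hat\beta\|^2\Big|\le\frac\eta2\|\beta-\hat\beta\|^2$$

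*for all $\beta$ with $\|\Delta\|\le d$ and at most $dn/L$ non-zero entries outside $S$.*

*Proof.* We first show that, for $d$ small enough, w.h.p.

$$\Big|\frac1n\sum_i\rho''(\epsilon_i-x_i^\top\Delta)(x_i^\top a)^2-J\Big|\le\eta\tag{14}$$

for all $|T|\le dn/L$ and all $\Delta,a$ supported in $S\cup T$ with $\|\Delta\|\le d$ and $\|a\|=1$.

For fixed $(\Delta,a)$, the summands are bounded in absolute value by $\Lambda(x_i^\top a)^2$. Their mean is within $Cd$ of $J$, because $\rho''$ is Lipschitz. By Bernstein's inequality, a deviation of $\eta/3$ from the mean has probability at most $2e^{-c(\eta)n}$. The nets contain at most $e^{dn+o(n)}$ pairs in total. By (9), moving to the nearest pair changes the average by $O(1/n)$. Choosing $d<c(\eta)$ with $Cd\le\eta/3$ proves (14).

Let $d_0$ correspond to $\eta=J/2$. Let $\hat b$ minimize $\ell(\beta_\star+b)$ over vectors $b$ supported in $S$ with $\|b\|\le d_0$, and set $\hat b=0$ if the minimizer is not unique. Put $\hat\beta=\beta_\star+\hat b$.

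The gradient of this objective at $b=0$ has mean squared norm $Ks/n$. By (14), w.h.p. the objective is strongly convex, and $\|\hat b\|=O_P(\sqrt{s/n})$. In particular, w.h.p. $\hat b$ is an interior point and $G_j=0$ for $j\in S$.

The law of $\hat b$ is invariant under rotations of $\mathbb R^s$, because that of the rows of $X_S$ is. Hence $\|\hat b\|_\infty=O_P(\sqrt{\log(2s)/n})$. Also $\|X\hat b\|=o_P(\sqrt n)$, since the operator norm of $X_S$ is $O_P(\sqrt n)$. With (8), this proves (a).

Given $X_S$ and the errors, the $G_j$ with $j\notin S$ are independent centered normal variables of variance $\{K+o_P(1)\}/n$. This proves (b). Part (c) is Taylor's formula combined with (14). ∎

Put $\hat C=\ell(\hat\beta)+\theta_nsL/n$, so that $\hat C\ge C_n(S)$. If $\theta_\star<\infty$, then w.h.p. $\hat C=C_n(S)$. Indeed, Lemma 4(c) covers $\|\Delta\|\le d$. On $\|\Delta\|>d$, Lemmas 1(c) and 2, with $k=0$ and $\vartheta>\theta_\star$, give $\ell(\beta)\ge\bar\rho+c$.

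*Proof of Theorem 2(a).* Choose $\kappa>0$ with $Q_n\ge1+\kappa$ for large $n$. Along any subsequence on which $nt_1/L$ is bounded, we have $t_1\to0$. The term $m=1$ of $Q_n$ and Lemma 1(c) therefore give $\liminf Jnt_1/(2L)>\theta$. Choose $\eta\in(0,J)$ such that

$$\frac K{J-\eta}<\theta<\liminf\frac{(J-\eta)nt_1}{2L},\tag{15}$$

and take $d$ from Lemma 4(c).

For a model $A$, put $k=|A\setminus S|$ and $m=|S\setminus A|$. For $\beta$ supported in $A$, put

$$\mathcal E=\ell(\beta)+\theta_n|A|L/n-\hat C.$$

We show that w.h.p. $\mathcal E\ge c(k+m)L/n$ for all $A$ and $\beta$.

Since $\hat C$ is w.h.p. bounded by a constant and $m=O(n/L)$, the penalty alone gives this bound when $k>Dn/L$ and $D$ is large. Assume from now on that $k\le Dn/L$. Then $(k+m)L/n$ is bounded, so a bound $\mathcal E\ge c$ is also sufficient. We have

$$\mathcal E=\ell(\beta)-\bar\rho+\theta(k-m)L/n+o_P(1),\qquad (1+\kappa)\theta mL/n\le\Phi_\theta(v,t)-\bar\rho.\tag{16}$$

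The second relation follows from $t\ge t_m$ and $Q_n\ge1+\kappa$; for $m=0$ it follows from Lemma 1(c). Choose $d'\in(0,d]$ such that $\Phi_\theta-\Phi_{\theta/2}\le\theta d/4$ on $v+t\le d'^2$.

*Case 1: $\|\Delta\|\le d'$ and $k\le dn/L$.* Apply Lemma 4(c) and minimize over each coefficient outside $S$. This gives

$$\mathcal E\ge\sum_{j\in A\setminus S}\Big\{\frac{\theta_nL}n-\frac{G_j^2}{2(J-\eta)}\Big\}+\sum_{j\in S\setminus A}\Big\{\frac{J-\eta}2\hat\beta_j^2-\frac{\theta_nL}n\Big\}.$$

By (15) and Lemma 4(a), (b), w.h.p. every summand is at least $cL/n$.

*Case 2: $\|\Delta\|\le d'$ and $k>dn/L$.* Lemma 2(a) with $\vartheta=\theta/2$, together with (16), gives

$$\mathcal E\ge\theta d/2+\Phi_{\theta/2}(v,t)-\Phi_\theta(v,t)-o_P(1)\ge\theta d/4-o_P(1).$$

*Case 3: $\|\Delta\|>R$.* The term $m=s$ of $Q_n$ and the bound $sL=O(n)$ show that $\limsup(\bar\rho+\theta sL/n)<\rho_\infty$. By Lemma 2(b), we can fix $R$ so that w.h.p. $\mathcal E\ge c$.

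*Case 4: $d'<\|\Delta\|\le R$.* Lemma 2(a) and (16) give

$$\mathcal E\ge\frac{\kappa}{1+\kappa}\{\Phi_\theta(v,t)-\bar\rho\}-o_P(1).$$

By Lemma 1(c), this is w.h.p. bounded away from zero. ∎

*Proof of Theorem 2(b).* Here $\Gamma_\theta(0)<\bar\rho$. The infimum defining $\Gamma_{2\theta}(0)$ is attained at some finite $v$. If $v=0$, its value is $\bar\rho$. If $v>0$, it strictly exceeds $\Phi_\theta(v,0)$. In both cases, $\Gamma_{2\theta}(0)>\Gamma_\theta(0)$. Theorem 1 and Lemma 2(c) give

$$\min_AC_n(A)\le\Gamma_\theta(0)+\theta sL/n+o_P(1),\qquad C_n(S)\ge\Gamma_{2\theta}(0)+\theta sL/n-o_P(1).$$

Hence the criterion fails.

If $sL=o(n)$, the minimum tends to $\Gamma_\theta(0)$. For models with $k\le n/L$ unnecessary variables, Lemma 2(c) gives $C_n(A)\ge\Gamma_{2\theta}(0)-\theta kL/n-o_P(1)$. A minimizer must therefore have $k\ge cn/L$. ∎

*Proof of Theorem 2(c).* Let $m=m_n$ attain $Q_n$. By passing to subsequences, assume that $mL/n$ converges.

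If the limit is positive, Theorem 1 gives

$$\min_AC_n(A)\le\bar\rho+\theta sL/n-(1-Q_n)\theta mL/n+o_P(1).$$

This is w.h.p. below $\hat C=C_n(S)$.

If the limit is zero, Lemma 1(c) gives $t_m\to0$, and then

$$Jt_1/2\le Jt_m/(2m)=\{Q_n+o(1)\}\theta L/n.$$

Set to zero the coordinate of $\hat\beta$ corresponding to the weakest true coefficient. By Lemma 4(a) and (c) with small $\eta$, w.h.p. the loss increases by less than $\theta_nL/n$. The smaller model thus beats $S$. ∎

*Proof of Corollary 1.* Suppose that the signals are strong and $\theta>\theta_\star$. Fix $t'>0$. By Lemma 1(c), the ratios in $Q_n$ with $t_m\le t'$ are at least $c(t')nt_1/L$, which tends to infinity. The other ratios are at least $n\{\Gamma_\theta(t')-\bar\rho\}/(\theta sL)$. If $\theta\delta<\rho_\infty-\bar\rho$, a large $t'$ gives $\liminf Q_n>1$, and Theorem 2(a) applies.

Now let $\theta\delta>\rho_\infty-\bar\rho$. By Theorem 2(b), we may assume that $\theta\ge\theta_\star$, so that $\Gamma_{2\theta}(0)=\bar\rho$. Lemma 2(c) gives $C_n(S)\ge\bar\rho+\theta\delta-o_P(1)$, whereas $C_n(\emptyset)\le\rho_\infty$. ∎

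*Proof of Proposition 1.* All penalty terms are $o(1)$. Lemmas 1(c) and 2, with $\vartheta>\theta_\star$, show for each fixed $d$ that w.h.p. $\ell(\beta)\ge\bar\rho+c$ on $\|\Delta\|>d$. If $\theta>K/J$, then (15) holds for small $\eta$, and Case 1 above proves consistency.

If $\theta<K/J$, add to $\hat\beta$ the variable $j\notin S$ maximizing $G_j^2$, with coefficient $G_j/(J+\eta)$. By Lemma 4, the loss decreases by at least $\{K/(J+\eta)+o_P(1)\}L/n$. For small $\eta$, this exceeds the added penalty. ∎

### B.4 Proof of Theorem 3

Gaussian integrals give $J=(1+\alpha)^{-3/2}$, $K=(1+2\alpha)^{-3/2}$ and $\rho_\infty-\bar\rho=1/(\alpha\sqrt{1+\alpha})$. By Lemma 1, Theorem 2 and Corollary 1, it suffices to prove that $\theta_\star\le\theta_\alpha$.

Put $\eta=1/\theta$ and

$$H(h)=\mathbf E\exp[-\eta\{\rho_\alpha(W+h)-\rho_\alpha(W)\}].$$

The function $H$ is even, and Jensen's inequality gives

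$$\Phi_\theta(v,0)-\bar\rho\ge-\theta\log\mathbf EH(\sqrt vW)\ge\theta\,\mathbf E\{1-H(\sqrt vW)\}.\tag{17}$$

We show that $H\le1$ when $\theta=\theta_\alpha$. In the terminology of [20], this is the central condition at the rate $J/K$.

Let $\operatorname{shc}z=\sinh(z)/z$, so that $1\le\operatorname{shc}z\le\min\{e^{z^2/6},e^{|z|}\}$. For $a=h/2>0$, define

$$p(x)=\eta e^{-\alpha(x^2+a^2)/2}\operatorname{shc}(\alpha ax),\qquad \Pi(x)=\operatorname{shc}\big(axp(x)\big)\operatorname{shc}\big(ax\{1-p(x)\}\big).$$

Then $\eta\{\rho_\alpha(x+a)-\rho_\alpha(x-a)\}=2axp(x)$. Shifting the normal density by $a$ and symmetrizing gives

$$H(h)=e^{-a^2/2}\,\mathbf E\cosh\big(aW\{1-2p(W)\}\big).$$

Since $1=e^{-a^2/2}\mathbf E\cosh(aW)$, we obtain

$$1-H(h)=2a^2e^{-a^2/2}\,\mathbf E\big[W^2p(W)\{1-p(W)\}\Pi(W)\big].\tag{18}$$

Now let $\theta=\theta_\alpha$. With $\tau=\alpha/(1+\alpha)\in(0,1)$, we have $\eta=(1+\tau)^{3/2}$. Put

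$$y=\alpha x^2,\qquad w=\alpha a^2,\qquad y_0=2\log\eta<2.1,\qquad p_0=\eta e^{-y/2}.$$

The choice of $\eta$ means exactly that

$$\mathbf E[W^2p_0(W)\{1-p_0(W)\}]=0.\tag{19}$$

We have $p=\lambda p_0$, where $\lambda=\lambda(y)=e^{-w/2}\operatorname{shc}\sqrt{wy}$ increases with $y$. Moreover,

$$\lambda\le e^{-w(3-y)/6},\qquad p\le\eta e^{-3/2}e^{(3-y)(3-w)/6},\qquad \eta e^{-3/2}<0.64.\tag{20}$$

**The case $w\ge y_0$.** We check that $p\le1$ everywhere, so that (18) is non-negative.

- If $y\le3$, then (20) gives $p\le\exp(-y/2+y_0y/6)\le1$.
- If $y>3\ge w$, then (20) gives $p<0.64$.
- If $y,w>3$, then $\operatorname{shc}z\le e^z/(2z)$ gives $p\le\eta/6<1$.

**The case $w<y_0$.** Put $\lambda_0=\lambda(y_0)\le1$. By (18) and (19), it suffices to prove the pointwise inequality

$$p(1-p)\Pi\ge\lambda_0\,p_0(1-p_0).\tag{21}$$

*First let $y<y_0$.* Then $p_0>1$ and $\lambda\le\lambda_0$. Inequality (21) is immediate if $p\le1$. If $p>1$, it is enough to show that $(p-1)\Pi\le p_0-1$.

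Use Bernoulli's inequality, the bound $1-1/p_0\le\log p_0=(y_0-y)/2$, and (20). They give

$$\frac{p-1}{p_0-1}\le\lambda^{p_0/(p_0-1)}\le\exp\Big\{-\frac{w(3-y)}{3(y_0-y)}\Big\}.$$

Since $1<p\le\eta$, we also have $\Pi\le\exp\{\eta^2wy/(3\alpha^2)\}$. It therefore remains to verify that $\eta^2y(y_0-y)\le\alpha^2(3-y)$.

Recall that $y_0=3\log(1+\tau)$ and $\log(1+\tau)\le\tau/\sqrt{1+\tau}$. Hence

$$\eta^2y(y_0-y)\le\frac{\eta^2y_0^2}4\le\frac94\tau^2(1+\tau)^2,\qquad \alpha^2(3-y)\ge\frac{3\tau^2}{1-\tau}.$$

The required inequality follows from $(1+\tau)^2(1-\tau)\le32/27<4/3$.

*Next let $y\ge y_0$.* Then $p_0\le1$ and $\lambda\ge\lambda_0$. If $\lambda\le1$, inequality (21) follows from $\Pi\ge1$. If $\lambda>1$, then (20) gives $y>3$ and $p_0<p<0.64$. There are two possibilities.

- If $y\le6-y_0$, then (20) gives $\lambda\lambda_0\le1$. Since $z^2(1-z)$ increases on $[0,2/3]$, we get $p(1-p)\ge p_0(1-p_0)/\lambda\ge\lambda_0p_0(1-p_0)$.
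- If $y>6-y_0$, then $y>3.9$. Thus $p_0<0.64e^{-0.45}<0.41$ and $p<0.64e^{-0.135}<0.56$. Hence $p+p_0<1$, which gives $p(1-p)\ge p_0(1-p_0)$.

This proves (21) and the theorem. ∎

### B.5 Proof of Theorem 4

(a) Theorem 3 and Lemma 1(c) give $\mathcal A(v)\ge c\min(v,1)$. Letting $z\to\infty$ shows that $\mathcal B(v)\ge0$. By (11) and the boundedness of $\rho_\alpha$ and $\rho_\alpha'$, we have $\mathcal B(v)\le C\min(v,1)$. Hence $r_\star>0$.

If $r<r_\star$, then for every $\Xi$,

$$\Phi_\theta(v,0)-\bar\rho\ge(1-r)\mathcal A(v)-r\mathcal B(v)\ge(1-r/r_\star)\mathcal A(v).$$

Lemma 1(c) gives $\theta>\theta_\star(F)$. In addition,

$$\rho_\infty-\bar\rho=\frac{1-r}{\alpha\sqrt{1+\alpha}}+\frac r\alpha\int e^{-\alpha z^2/2}\,\Xi(dz).\tag{22}$$

Consistency now follows from Corollary 1.

If $r>r_\star$, there are $v$ and $z$ such that $(1-r)\mathcal A(v)<r\{\rho_\alpha(z)-u_\theta(v,z)\}$. For the point mass at $z$, this says that $\Phi_\theta(v,0)<\bar\rho$. Continuity and monotonicity in $\theta$ give $\theta<\theta_\star(F)$, and Theorem 2(b) applies. If the second inequality of the theorem is strictly reversed, take a sufficiently remote point mass in (22) and apply Corollary 1.

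(b) The values $\rho_\alpha'(M)$ and $\rho_\alpha''(M)$ tend to zero, so $K/J\to1$. Also $\alpha\bar\rho\to r$ and $\alpha\log m_2\to2\mu$. By (7) and $\theta_\star\ge K/J$, we obtain $\liminf\theta_\star\ge\max\{1,r/\mu\}$.

For the reverse inequality, fix $\theta>\max\{1,r/\mu\}$. Choose $\kappa\in(0,1)$ such that $(1-\kappa)\min\{1,\theta\mu\}>r$. We show that $\Phi_\theta(v,0)\ge\bar\rho$ for all $v$ once $\alpha$ is small. The constants below do not depend on $\alpha$ or $v$.

*The range $v\ge M^{2-2\kappa}$.* Apply (10) with $b=(1-\kappa)/\alpha$ and $z_0=C/\sqrt\alpha$. Uniformly in $z$ and in this range of $v$,

$$\alpha u_\theta(v,z)\ge(1-\kappa)\min\{1,\theta\mu\}-o(1)>\alpha\bar\rho.$$

*The range $v<M^{2-2\kappa}$.* In (18) with $\eta=1/\theta$, we have $p\le1/\theta<1$. For $a,\alpha\le1$, we also have $p(x)\ge\theta^{-1}e^{-(x^2+1)/2}$. Thus $H\le1$ everywhere, and $1-H(h)\ge ch^2$ for $|h|\le2$. By (17),

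$$\mathcal A(v)\ge cv\,\mathbf E[W^2\mathbf 1\{|W|\le2/M\}]\ge c'vM^{-3}.$$

For $q=e^{-\rho_\alpha/\theta}$, we have $q\ge e^{-1/\alpha}$ and $|q''(z)|\le C\alpha^{-1}e^{-\alpha z^2/4}$. The inequality $\log x\le x-1$ and the heat equation give

$$\begin{aligned}\rho_\alpha(M)-u_\theta(v,M)&\le\frac{\theta}{2q(M)}\int_0^v\mathbf E|q''(M-\sqrt wW)|\,dw\\&\le\frac{Cv\,e^{1/\alpha}}{\alpha}\Big\{e^{-\alpha M^2/16}+\mathbf P(|W|>M^\kappa/2)\Big\}.\end{aligned}$$

Since $1/\alpha=O(\log M)$, the last expression is $v\cdot o(M^{-3})$. Therefore, for small $\alpha$,

$$\Phi_\theta(v,0)-\bar\rho=(1-r)\mathcal A(v)-r\{\rho_\alpha(M)-u_\theta(v,M)\}\ge0.$$

This proves $\limsup\theta_\star\le\theta$. ∎
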